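# Exponential Adaptive Gains Can Be Made to Store Masked Initial States in a Consensus Model of DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent secondary controller for DC microgrids hides initial states behind vanishing output masks and opposes false data injection with exponential adaptive gains. This paper asks whether the gains remember what the masks hide, and shows that an active adversary can force them to. The setting is the controller's first-order consensus model on a connected graph, with common public adaptation parameters, known bounds on the secrets, no saturation, and exact observations. For additive masks of unknown waveform, any one compromised converter can recover every other initial state to any accuracy, from arbitrarily late samples of its neighbors' broadcasts. It obtains one estimate per converter for almost all coupling gains, and at most $N-1$ candidates in a network of $N$ converters otherwise. For sufficiently smooth affine masks, injection into all control inputs and a tap on one converter, used briefly at the start and again late, suffice for all coupling gains. With a prescribed gain schedule these observations do not permit recovery, even if the schedule rejects every exponentially growing attack.

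**Index Terms:** Adaptive gain, DC microgrid, false data injection, output mask, privacy.

## I. INTRODUCTION

Distributed secondary control of a DC microgrid requires converters to exchange operating data. The exchange exposes the control loop to false data injection (FDI) and the data to eavesdropping. Zhang, Rajabinezhad, Wang, Zhao and Zuo [1] address both threats in one protocol. Each converter masks its broadcast, and multiplies its consensus error by an adaptive gain $e^{\xi_i}$ intended to outgrow exponentially unbounded FDI (EU-FDI) attacks.

The masks are due to Altafini [2], [3], whose guarantee assumes that no agent hears another agent together with all of that agent's neighbors. Mo and Murray [4] obtained such a condition for noisy consensus. Rezazadeh and Kia [5] proved it necessary and sufficient for deterministic additive perturbations against an informed passive adversary. Recent work on dynamic consensus also ties privacy loss to control of the victim's neighborhood [6]. Adversaries that both inject and listen have been studied for a linear protocol [7].

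It is classical that disturbances make adaptive gains drift [8], and direct manipulation of gains has been studied as a safety threat [9]. To my knowledge, nobody has asked whether an adversary can use a defensive gain as a *memory* for a masked state.

There is a simple reason to ask. Suppose the damping in the law of [1] is removed and the local error stays positive. Then the gain $k_i$, true state $x_i$ and injection $\delta_i$ keep $k_i+\alpha x_i-\alpha\int\delta_i$ constant, and the mask does not enter this quantity. To exploit it, an adversary must fix the signs of remote errors, overcome the damping, and read gains that are never transmitted. Under the assumptions of Section II, the contributions are as follows.

1. An attack waveform is constructed along which the damped law records the initial state, with an error that tends to zero uniformly over the masks.
2. For additive masks, one compromised converter recovers all other initial states, at any distance and from late samples only. The possible ambiguity is a list of at most $N-1$ values, a bound that is sharp to within one, and it disappears for almost all coupling gains. Thus the neighborhood criterion of [2], [4], [5] does not extend to this protocol under active attack.
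3. For smooth affine masks, an EU-FDI attack on all inputs and one tapped converter recover all initial states without ambiguity.
4. Neither recovery is possible with a non-adaptive gain, so the leak is caused by adaptation.

Section II gives the model. Section III designs the attack and proves the main results. Section IV treats non-adaptive gains, and Section V concludes.

*Notations:* The converters communicate over a weighted bidirectional graph with Laplacian $\mathcal L$, diagonal pinning matrix $\mathcal G$, and neighbor sets $\mathcal N_i$. The all-ones vector is $\mathbf 1$, and the coordinate vectors are $\mathbf e_i$. Absolute values, inequalities and products of vectors are entrywise, and $z^-=\max(-z,0)$. The letter $C$ denotes a positive constant depending only on public data.

## II. MASKED ADAPTIVE SECONDARY CONTROL

The analysis in [1] reduces voltage regulation and load sharing to first-order consensus of $\Theta_i=\bar V_i+R_i^{\rm vir}I_i$ on a constant $\Theta_{\rm ref}$. We use this reduced model and retain the time variation of the masks. Let $x_i=\Theta_i-\Theta_{\rm ref}$, and let $y_i$ be the masked broadcast minus $\Theta_{\rm ref}$. Then

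$$y=L(t)(x+m(t)),\qquad z=My,\qquad u=Kz,\qquad \dot x=-u+\delta. \tag{1}$$

Here $L=\operatorname{diag}(\ell_i)$ and $m$ are the masks, $\delta$ is the injection, and $M=\operatorname{diag}(c_i)(\mathcal L+\mathcal G)$ with coupling gains $c_i>0$. The adaptive gains are $K=\operatorname{diag}(k_i)$, $k_i=e^{\xi_i}$, where

$$\dot\xi_i=\alpha|z_i|-\beta\eta_i,\qquad \dot{\hat\xi}_i=\rho\eta_i,\qquad \eta_i=\xi_i-\hat\xi_i. \tag{2}$$

**Assumption 1.** The graph on the $N\ge2$ converters is connected, and at least one converter is pinned. All converters use the same $\alpha,\beta,\rho>0$ and the same initial values $\xi_0\ge\hat\xi_0$. These parameters and $M$ are public.

**Assumption 2.** A constant $B\ge1$ and a positive, bounded, nonincreasing, integrable function $\omega$ are public. The *secret* $(x^0,L,m)$, where $x^0=x(0)$, has $C^1$ masks and satisfies

$$|x_i^0|\le B,\quad B^{-1}\le\ell_i\le B,\quad |\dot\ell_i|+|\dot m_i|\le\omega,\quad \ell_i(\infty)=1,\quad m_i(\infty)=0.$$

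Such a secret is *admissible*. It is *additive* if $L\equiv I$.

**Remark 1.** No functional form of the masks is known to the adversary. Assumption 2 covers the masks of [1] when each converter applies the same positive multiplicative factor to voltage and current, and the parameters range over a known compact set with positive decay rates.

Set $b=\beta/(\beta+\rho)$, $a=(1-b)\alpha$, and $S_i=e^{(1-b)\xi_i+b\hat\xi_i}$. By (2),

$$\dot\eta_i=\alpha|z_i|-(\beta+\rho)\eta_i,\qquad \dot k_i+\beta k_i\eta_i=\alpha|u_i|,\qquad \dot S_i=aS_i|z_i|=ae^{-b\eta_i}|u_i|. \tag{3}$$

In particular, $\eta_i\ge0$ and $k_i\ge e^{\hat\xi_0}$.

In all lemmas, $M$ may be any irreducible nonsingular M-matrix of order $n\le N$. Its inverse $H=M^{-1}$ has positive entries [10]. We use the norm $\|v\|=\mathbf 1^{\rm T}H|v|$. The following contraction estimate is standard.

**Lemma 1.** *Let $\dot v=-MQ(t)v+g$, with $Q$ positive diagonal. For $t\ge t_1$,*

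$$\|v(t)\|+\int_{t_1}^t\mathbf 1^{\rm T}Q|v|\le\|v(t_1)\|+\int_{t_1}^t\|g\|. \tag{4}$$

*If $Q\ge dI$ with $d>0$, then also*

$$\|v(t)\|\le e^{-d(t-t_1)/C}\|v(t_1)\|+\frac Cd\sup_{[t_1,t]}\|g\|. \tag{5}$$

*Proof.* The off-diagonal entries of $M$ are nonpositive, so $\frac d{dt}|v|\le-MQ|v|+|g|$ almost everywhere. Multiply by $\mathbf 1^{\rm T}H$ and integrate. ∎

We apply Lemma 1 to $z$ and, where $\delta$ is smooth, to $w=z-K^{-1}\delta$. These satisfy

$$\dot z=-MLKz+ML\delta+g_0, \tag{6}$$

$$\dot w=-MLKw+g_0-\tfrac d{dt}(K^{-1}\delta), \tag{7}$$

where $g_0=M(L\dot m+\dot LL^{-1}Hz)$ and $\|g_0\|\le C\omega(1+\|z\|)$. By (3), (4) and Gronwall's inequality, solutions exist for all time whenever $\delta$ is locally bounded.

## III. STATE RECOVERY THROUGH THE ADAPTIVE GAINS

### A. Problem Formulation

**Definition 1 (Insider).** An insider is one converter $q$ that chooses its own broadcast $y_q=r(t)$ and observes only its neighbors' broadcasts. All other converters follow (1)–(2) with $\delta_i=0$.

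**Definition 2 (Tapping EU-FDI attacker).** This adversary chooses injections with $|\delta_i(t)|\le e^{\kappa t}$ for some $\kappa$, as in [1], and observes the broadcast of one converter.

**Problem** (Gain Memory Problem). *Given $\epsilon>0$, can these adversaries determine the initial states to within $\epsilon$, whatever admissible masks the converters choose?*

### B. Attack Design

The attack writes the secret into the gains, waits, and then reads the gains. Let $\Lambda$ be a large parameter, and put

$$E=\Lambda^2e^{\hat\xi_0+\Lambda},\qquad \tau=E^{-3/4},\qquad T=\Lambda^3.$$

Unless stated otherwise, asymptotic notation refers to $\Lambda\to\infty$ and is uniform over admissible secrets. The symbol $\tilde O$ hides a fixed power of $\Lambda$.

Define a reference trajectory by

$$\dot\eta^*=-\frac{\rho\,\eta^{*2}}{2+\eta^*},\qquad \eta^*(0)=\Lambda,\qquad k^*=e^{\xi^*}=\frac E{\eta^{*2}}, \tag{8}$$

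$$\hat\xi^*=\xi^*-\eta^*,\qquad \alpha z^*=\dot\xi^*+\beta\eta^*,\qquad f=k^*z^*. \tag{9}$$

Then $\dot\xi^*=2\rho\eta^*/(2+\eta^*)$, $\dot{\hat\xi}{}^*=\rho\eta^*$ and $\hat\xi^*(0)=\hat\xi_0$. Hence the reference solves (2) with error $z^*$. Since $2/\eta^*-\log\eta^*$ has derivative $\rho$, we have

$$\eta^*(T)\asymp T^{-1},\quad \beta\eta^*\le\alpha z^*\le C\eta^*,\quad |\dot f|\le C\eta^*f,\quad \int_0^T\eta^*=O(\Lambda). \tag{10}$$

The last bound follows by integrating $\dot{\hat\xi}{}^*=\rho\eta^*$. The function $f$ is the writing waveform.

**Remark 2.** By (3), damping spoils the conservation law through the term $\int k\eta$. Viewed as a functional of $\hat\xi$, this term has Euler–Lagrange extremals on which $k\eta^2$ is constant, and (8) is one of them. Along it, the first-order effect of a mask is only a boundary term.

**Definition 3.** Let $h>0$. For a scalar solution of (2), put $u=kz$, $\Delta=\xi-\xi^*-\log h$ and $\hat\Delta=\hat\xi-\hat\xi^*-\log h$. The solution is *$(h,\nu)$-close* if, on $[\tau,T]$,

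$$|\Delta|\le\nu,\qquad |\hat\Delta|\le\nu\Big(1+\frac{\eta^*}2\Big),\qquad \Big|\frac u{hf}-1\Big|\le\frac\nu4. \tag{11}$$

Throughout, a prime marks a second solution, and $D=\xi-\xi'$, $\hat D=\hat\xi-\hat\xi'$.

**Lemma 2 (Recording).** *Fix $h$ and let $\nu=O(1/\Lambda)$. Consider two $(h,\nu)$-close solutions with $\hat D(\tau)=O(\tau^2)$, and set*

$$V=|k(\tau)-k'(\tau)|+\int_\tau^T|u-u'|.$$

*Then $|D|+|\hat D|=\tilde O((1+V)/E)$ on $[\tau,T]$, and*

$$S(T)-S'(T)=(1-b)\Big[k(\tau)-k'(\tau)+\alpha\int_\tau^T(u-u')\Big]+O\big((\nu\log\Lambda+T^{-1})V\big)+o(1). \tag{12}$$

*Proof.* Both errors are positive, and $z-z'=(u-u')/k-z'(1-e^{-D})$. Therefore

$$\frac d{dt}\binom D{\hat D}=A_\sigma\binom D{\hat D}+\frac{\alpha(u-u')}k\binom10,\qquad A_\sigma=\begin{pmatrix}-\sigma-\beta&\beta\\ \rho&-\rho\end{pmatrix}.$$

Here $\sigma=\alpha z'(1-e^{-D})/D$, extended continuously at $D=0$. By (11), $\sigma=\sigma^*(1+O(\nu))$ with $\sigma^*=\alpha z^*$. The transition matrix $P_\sigma$ is nonnegative, with row sums at most one. Since $k,k'\ge E/(C\Lambda^2)$, the first assertion follows.

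Let $\psi_\sigma(t)=(1-b,\ b)P_\sigma(T,t)\mathbf e_1$. Variation of constants gives

$$\log\frac{S(T)}{S'(T)}=\psi_\sigma(\tau)D(\tau)+\alpha\int_\tau^T\psi_\sigma\frac{u-u'}k+O(\tau^2). \tag{13}$$

By (8), $\frac d{dt}[k^*(1+\eta^*)]=\rho k^*\eta^*$. With (9), this shows that the row vector

$$\lambda=k^*\big(1-b,\ b(1+\eta^*)\big)$$

satisfies $\dot\lambda=-\lambda A_{\sigma^*}$. Thus $\lambda(t)=\lambda(T)P_{\sigma^*}(T,t)$. Since $P_{\sigma^*}\ge0$ and $\eta^*(T)=O(1/T)$,

$$\psi_{\sigma^*}(t)=(1-b)\frac{k^*(t)}{k^*(T)}\big(1+O(T^{-1})\big)\ge\frac1{C\Lambda^8}. \tag{14}$$

To compare $\psi_\sigma$ with $\psi_{\sigma^*}$, let $Z$ be a Markov chain on $\{1,2\}$ with initial law $(1-b,b)$. It jumps from 1 to 2 at rate $\beta$ and back at rate $\rho$. The Feynman–Kac formula gives

$$\psi_\sigma(t)=\mathbb E\Big[1_{\{Z_{T-t}=1\}}\exp\Big(-\int_t^T\sigma(s)1_{\{Z_{T-s}=1\}}\,ds\Big)\Big].$$

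Jensen's inequality yields $\psi_{\sigma^*}^{1+C\nu}\le\psi_\sigma\le\psi_{\sigma^*}^{1-C\nu}$. By (14), it follows that $\psi_\sigma=\psi_{\sigma^*}(1+O(\nu\log\Lambda))$.

Finally, $k$ and $k'$ equal $hk^*(1+O(\nu))$, while $S(T)$ and $S'(T)$ equal $hk^*(T)(1+O(\nu+T^{-1}))$. Apply the mean value theorem to the left side of (13) and to $D(\tau)=\log k(\tau)-\log k'(\tau)$. Since $k^*(T)\tau^2=o(1)$, we obtain (12). ∎

**Lemma 3 (Tracking and storage).** *Fix a vector $h>0$, and let $E^{-1/2}\le\nu=O(1/\Lambda)$. Let $\delta=fh$ on $[\tau,T]$ and $\delta=0$ afterwards. Suppose that $w(\tau)=\tilde O(1/E)$, and that at time $\tau$ each converter $i$ satisfies the first two inequalities of (11) strictly, with $h_i$ in place of $h$. For large $\Lambda$:*

*(a) Each converter is $(h_i,\nu)$-close, $w=\tilde O(1/E)$ on $[\tau,T]$, and*

$$\int_\tau^T\|u-\delta\|=O(\Lambda^2),\qquad x(T)=o(1).$$

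*(b) As $t\to\infty$, $(x,\eta,k)\to(0,0,k^\infty)$, where $k^\infty=S(T)+o(1)$. For fixed $\Lambda$, the convergence is uniform over secrets.*

*Proof.* While (11) holds, (10) bounds the forcing in (7) by $C\Lambda(\omega+\eta^*)$. Then (5) gives $w=\tilde O(1/E)$. Hence $u_i/\delta_i-1=O(|w_i|/z^*)=\tilde O(1/E)$, and the third inequality of (11) stays strict.

For each converter, with the index omitted,

$$\dot\Delta=\alpha z^*\Big(\frac u{hf}e^{-\Delta}-1\Big)-\beta(\Delta-\hat\Delta),\qquad \dot{\hat\Delta}=\rho(\Delta-\hat\Delta).$$

At $\Delta=\pm\nu$, we have $\pm\dot\Delta\le-0.7\nu\alpha z^*+\beta\nu\eta^*/2<0$. At $\hat\Delta=\pm\nu(1+\eta^*/2)$, we have $\pm\dot{\hat\Delta}\le-\rho\nu\eta^*/2<\nu\dot\eta^*/2$. So (11) persists until $T$.

Since $u-\delta=Kw$, the integral bound follows from (4), (7) and (10). Also $z(T)=O(1/T)$ and $m(T)=o(1)$, so $x(T)=o(1)$.

For $t_1\ge T$, (4), (6) and Gronwall's inequality give

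$$\sup_{t\ge t_1}\|z(t)\|+\int_{t_1}^\infty\|u\|\le C\Big(\|z(t_1)\|+\int_{t_1}^\infty\omega\Big).$$

Applying (5) on $[t/2,t]$ shows that $z\to0$ uniformly. Part (b) now follows from (3), because $0\le\dot S_i\le a|u_i|$. ∎

**Lemma 4 (Reading).** *In Lemma 3, fix $\Lambda$, a vector $v>0$ and $\epsilon>0$. Put $p_i=k_i^\infty/(av_i)$. Inject $\delta=\mu v$ on $[t_0,t_0+2N/\mu]$. For all small $\mu>0$ and then all large $t_0$, the samples $y_1(t_0+l/\mu)$, $1\le l\le2N$, determine a vector $\hat p$ with*

$$\max_j\min_i|p_j-\hat p_i|\le\epsilon.$$

*Moreover, $\max_j|p_j-\hat p_j|\le\epsilon$ in either of these cases:*

*(i) the sums $\sum_{i\in A}H_{1i}$ are distinct for distinct index sets $A$;*

*(ii) the $p_i$ lie in known, pairwise disjoint compact intervals.*

*Proof.* Constants here may depend on $\Lambda$ and $v$. Fix $\mu$ and let $t_0\to\infty$. By Lemma 3(b), the response converges, uniformly over secrets, to that of the unmasked system started at $(x,\eta,k)=(0,0,k^\infty)$.

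For that system, (5), (6) and (3) show that $z$, $\eta$ and $\dot\xi$ are $O(\mu)$. So (7) has initial value $O(\mu)$ and forcing $O(\mu^2)$. Lemma 1 gives $\int_0^{2N/\mu}\|u-\mu v\|=O(\mu)$ and $w(l/\mu)=O(\mu^2)$. By (3), $k(l/\mu)=k^\infty+alv+O(\mu)$. Since $y=H(w+K^{-1}\delta)$, the samples divided by $\mu$ approximate

$$R_l(p)=\frac1a\sum_i\frac{H_{1i}}{p_i+l}$$

as closely as desired, uniformly over secrets.

Suppose $R_l(p)=R_l(p')$ for $l=1,\dots,2N$. The difference is a rational function of $l$ with numerator of degree below $2N$, so it vanishes identically. Comparing residues, for every $s$,

$$\sum_{i:\,p_i=s}H_{1i}=\sum_{i:\,p_i'=s}H_{1i}.$$

Thus $p$ and $p'$ have the same set of entries, and $p=p'$ in cases (i) and (ii).

The vector $p$ lies in a known compact box in $(0,\infty)^n$, which in case (ii) we take inside the given intervals. Let $\hat p$ minimize the misfit to the samples over this box. Continuity and compactness give the stated bounds. ∎

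### C. Main Results

**Theorem 1.** *Let Assumptions 1 and 2 hold with additive masks, and let any converter $q$ be an insider. For every $\epsilon,T_0>0$, there are a bounded Lipschitz broadcast $r$ and $2N$ sampling instants later than $T_0$, all fixed in advance, with the following property. From its neighbors' broadcasts at those instants, the insider obtains for each $j\ne q$ a list of at most $N-1$ numbers, one of which is within $\epsilon$ of $x_j^0$.*

*For Lebesgue almost every $(c_1,\dots,c_N)$, one number per converter suffices.*

*Proof.* Let $U$ be a component of the graph with $q$ removed, and label by 1 a neighbor of $q$ in $U$. Put $h=-M_{UU}^{-1}M_{Uq}>0$. Replace $x,y,M$ by $x_U-hr$, $y_U-hr$, $M_{UU}$. The result is again (1)–(2), with

$$L=I,\qquad \delta=-\dot r\,h,\qquad Mh\ge0.$$

The insider can compute the new $y_1$.

Take $r(0)=0$. Let $-\dot r$ begin with a constant pulse of length $E^{-4}$ and area $F=k^*(0)/\alpha$. During the pulse $z=O(F)$ by (4), so it ends within $O(E^{-3})$ of

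$$x=x^0+Fh,\qquad \xi=\xi_0\mathbf 1,\qquad \hat\xi=\hat\xi_0\mathbf 1.$$

Restart the clock there; the shifted masks remain admissible. Set $-\dot r=f$ on $[0,T]$, and $\dot r=0$ from then until the reading phase.

*Step 1: Negative errors are negligible on $[0,\tau]$.* Since $Mh\ge0$, we have $z^-(0)=O(1)$, and (6) gives $\frac d{dt}z^-\le-MKz^-+C\mathbf 1$ almost everywhere. Hence $z^-=O(1)$.

Let $t_i$ be the first time at which $z_i\ge0$, or $\infty$ if there is none. Before $t_i$ we have $|z_i|=O(1)$, so $k_iz_i^-=O(1)$. The functions $\tilde z_i=z_i^-1_{\{t\ge t_i\}}$ are absolutely continuous and vanish at zero. They satisfy $\frac d{dt}\tilde z\le-MK\tilde z+C\mathbf 1$, because the omitted terms $k_jz_j^-$ are bounded. Multiplying by $\mathbf 1^{\rm T}H$ and integrating gives $\int_0^\tau k\tilde z=O(\tau)$. Therefore

$$z^-=O(1),\qquad \int_0^\tau kz^-=O(\tau). \tag{15}$$

Since $|u|=fh-\dot x+2kz^-$, integration of (3) yields, for $t\le\tau$,

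$$k+\alpha x+\beta\int_0^tk\eta=e^{\xi_0}\mathbf 1+\alpha x^0+\alpha h\Big(F+\int_0^tf\Big)+O(\tau). \tag{16}$$

*Step 2: The network reaches the reference.* On $[0,\tau]$ we have $f=O(F\Lambda)$, so (4) and (6) give $\int_0^\tau\|u\|=O(F)$. By (3), $k=O(F)$, and hence $\eta=O(\Lambda)$. The equation for $S$ then gives $\int_0^\tau\|z\|=O(\Lambda)$.

Thus $\|z\|=O(\Lambda/\tau)$ at some time before $\tau/2$. By (4), $z=o(F)$ throughout $[\tau/2,\tau]$. There (16) gives $k=\alpha Fh+o(F)$. Applying (5) to (6) shows that $z=O(\Lambda)$ on $[3\tau/4,\tau]$. Applying (5) to (7) on this last interval gives $w(\tau)=\tilde O(1/E)$.

Using (16) again, $\Delta_i(\tau)=\tilde O(\tau)$. Also $\hat\Delta_i(\tau)=-\log h_i+o(1)$. So Lemma 3 applies with $\nu=C/\Lambda$, for a large enough fixed $C$.

*Step 3: The secret survives the initial transient.* Let primes denote the response to the same broadcast for the secret $x^0=0$, $m\equiv0$. The insider can compute this response. Put $J(t)=\int_0^t(k\eta-k'\eta')$. By (16),

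$$k-k'+\alpha(x-x')=\alpha x^0-\beta J+O(\tau). \tag{17}$$

Substitute (17) and $|z|=z+2z^-$ into (2), and use (15):

$$\dot D=-M(k-k')+O(1+\|J\|+\|D\|+\|\hat D\|).$$

Here $k-k'=QD$ for a positive diagonal matrix $Q$, so Lemma 1 applies.

Let $X=\sup\|D\|$ and $Y=\int_0^\tau\|k-k'\|$, with suprema over $[0,\tau]$. In the relevant range, the partial derivatives of $k(\log k-\hat\xi)$ with respect to $k$ and $\hat\xi$ are $O(\Lambda)$ and $O(F)$. Consequently,

$$\sup\|\hat D\|=O(E^{-3}+\tau X),\qquad \sup\|J\|=O(\Lambda Y+F\tau\sup\|\hat D\|).$$

Now (4) gives

$$X+Y\le C\big[\tau+(\tau+F\tau^3)X+\tau\Lambda Y\big].$$

The coefficients of $X$ and $Y$ on the right tend to zero. Thus $X+Y=O(\tau)$ and $J=o(1)$. At time $\tau$,

$$\hat D=O(\tau^2),\qquad k-k'+\alpha(x-x')=\alpha x^0+o(1). \tag{18}$$

*Step 4: The gains store the secret.* By (18) and Lemma 3(a), the quantity $V$ of Lemma 2 is $O(\Lambda^2)$ for each converter. We improve this to $O(1)$.

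Lemma 2 gives $D,\hat D=\tilde O(1/E)$ on $[\tau,T]$. Hence $K-K'=\tilde O(1)$ and

$$z-z'=w-w'+(K^{-1}-K'^{-1})\delta=\tilde O(1/E).$$

It follows that $x-x'=O(1)$, so $k(\tau)-k'(\tau)=O(1)$ by (18). It also follows from (2) that $\dot D=\tilde O(1/E)$. The derivative of $(K^{-1}-K'^{-1})\delta=(e^{-D}-\mathbf 1)K'^{-1}\delta$ obeys the same bound. Subtracting the two copies of (7) therefore gives

$$\tfrac d{dt}(w-w')=-MK(w-w')+M\dot m+\tilde O(1/E).$$

By (4), $\int_\tau^T\|K(w-w')\|=O(1)$. Since $u-u'=K(w-w')+\tilde O(1/E)$, we obtain $V=O(1)$.

The error in (12) is now $o(1)$. Moreover, $\int_\tau^T(u-u')=(x-x')(\tau)+o(1)$. Combining (12), (18) and Lemma 3(b),

$$k^\infty=k'^\infty+a\,x^0+o(1). \tag{19}$$

*Step 5: The insider reads the gains.* Fix $\Lambda$ so that the error in (19) is below $a\epsilon/2$. Apply Lemma 4 with $v=h$, that is, with $-\dot r=\mu$, and with accuracy $\epsilon/(2\max_ih_i)$. The list for converter $j$ is

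$$\{h_j\hat p_i-k_j'^\infty/a:\ i\in U\}.$$

One choice of $\Lambda,\mu,t_0$ serves all components $U$.

Finally, $H_{1i}=[((\mathcal L+\mathcal G)_{UU})^{-1}]_{1i}/c_i$. Equality of two subset sums is thus a nontrivial linear condition on $(1/c_i)$. Outside a null set, case (i) of Lemma 4 holds, and the entry $i=j$ suffices. ∎

**Remark 3.** The list bound cannot be reduced below $N-2$. Attach the insider to a hub with $N-2$ interchangeable leaves. Permuting the leaves' secrets changes no observation. If their initial states are more than $2\epsilon$ apart, each leaf's list needs $N-2$ entries.

Multiplicative masks affect the initial transient, so the next attack first measures them.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the masks be $C^N$ on $[0,1]$. For any tapped converter and every $\epsilon,T_0>0$, a randomized tapping EU-FDI attacker determines every $x_j^0$ to within $\epsilon$, with probability one for each such secret. Its injection is bounded and has finite duration. It listens only during an arbitrarily short initial interval and at $2N$ instants later than $T_0$.*

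*If $L(0)$ is known, the smoothness assumption, the randomization and the initial listening are unnecessary.*

*Proof.* Label the tapped converter 1, and let $d_j$ be its graph distance to $j$. Fix a large $\Lambda$. In Steps 1 and 2, a parameter $\theta$ tends to zero and constants may depend on $\Lambda$.

*Step 1: Measuring $L(0)$.* Choose independent $t_j$, uniform in $((j-1)\theta/N,\,j\theta/N)$. Inject $\delta=\sum_j\mathbf e_j1_{\{t\ge t_j\}}$ on $[0,\theta]$. Let a bar denote the solution with steps $j,j+1,\dots$ omitted. It does not depend on $t_j$.

We claim that $\bar y$ has a two-sided polynomial expansion of order $N$ at all but countably many points of the $j$th interval. The state $(\bar x,\bar\xi,\bar{\hat\xi})$ has an expansion of order zero by continuity. Suppose it has one of order $d<N$ at a point. Then so does $\bar z_i$. So does $|\bar z_i|$, unless $\bar z_i$ vanishes there with a nonzero expansion. Such a point is an isolated zero, and isolated zeros are countable. Elsewhere, integration of (1)–(2) gives order $d+1$. This proves the claim, so the expansion exists at $t_j$ almost surely.

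For small $s=t-t_j>0$, the difference $W=x-\bar x$ satisfies

$$\dot W_i=1_{\{i=j\}}-(KMLW)_i+O\Big(\int_{t_j}^t|(MLW)_i|\Big).$$

Induction on $d$ gives $W_i=O(s^{d+1})$ at every node of distance at least $d$ from $j$. At distance exactly $d$, the coefficient of $s^{d+1}/(d+1)!$ is $[(-KML)^d]_{ij}(t_j)$. Comparing the left and right expansions of $y_1$ at $t_j$ therefore reveals $\gamma_j(t_j)$, where

$$\gamma_j=[L(-KML)^{d_j}]_{1j}.$$

These functions are uniformly Lipschitz and bounded away from zero on $[0,\theta]$. They satisfy

$$\gamma_1=\ell_1,\qquad \gamma_j=\ell_j\sum_{i:\,d_i=d_j-1}\gamma_ik_i|M_{ij}|\quad(j\ne1).$$

Solving with the measured values and $k_i=e^{\xi_0}$ gives an estimate $\hat L=L(0)+O(\theta)$. The state has changed by $O(\theta)$. If $L(0)$ is known, take $\hat L=L(0)$ and $\delta=0$ on $[0,\theta]$.

*Step 2: Setting the gains.* Put

$$v_1=\frac{\xi^*(0)-\xi_0}\alpha\hat L^{-1}H\mathbf 1,\qquad v_2=z^*(0)\hat L^{-1}H\mathbf 1.$$

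Choose a smooth, rapidly oscillating $\chi$ supported in $(\theta,2\theta)$, with $\int|\chi|=1$ and $\sup_t|\int_\theta^t\chi|\le\theta$. On $[\theta,2\theta]$, inject $\delta=v_1\dot\chi+v_2/\theta$.

The vector $\tilde x=x-v_1\chi-v_2(t-\theta)/\theta$ has derivative $-Kz$. While it stays within distance one of $x^0$, we have $z=MLv_1\chi+O(1)$. Then $\int|z|=O(1)$, so $KML$ is bounded and has bounded variation. Integration by parts gives $\int_\theta^tKz=O(\theta)$. Hence $\tilde x=x^0+O(\theta)$ throughout.

Also $\alpha\int_\theta^{2\theta}|z_i|=\xi^*(0)-\xi_0+O(\theta)$. For small enough $\theta$, both $\hat L-L(2\theta)$ and the deviation of the state at time $2\theta$ from

$$x=x^0+v_2,\qquad \xi=\xi^*(0)\mathbf 1,\qquad \hat\xi=\hat\xi_0\mathbf 1$$

are at most $E^{-3}$.

*Step 3: Writing and reading.* Restart the clock and inject $\delta=f\mathbf 1$ on $[0,T]$. Constants are again independent of $\Lambda$, and $w(0)=O(1)$. Take $h=\mathbf 1$.

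On $[0,\tau]$, while $|\Delta_i|,|\hat\Delta_i|\le1/\Lambda$ and $\|w\|\le\Lambda$, (5) and (7) give

$$\|w(t)\|\le Ce^{-tE/(C\Lambda^2)}+\tilde O(1/E).$$

Then $z=z^*\mathbf 1+O(1)>0$, and (2) gives $\Delta=O(\tau)$ and $\hat\Delta=O(\tau^2)$. The assumed bounds therefore persist until $\tau$. Integrating (3) for the solution and for the reference yields

$$k(\tau)-k^*(\tau)\mathbf 1+\alpha x(\tau)=\alpha(x^0+v_2)+\tilde O(E\tau^2).$$

Apply Lemma 3 with $\nu=E^{-1/2}$, and Lemma 2 with the reference as the second solution. Here $V=O(\Lambda^2)$, so the error in (12) is $o(1)$. Since $\int_\tau^T(u-f\mathbf 1)=x(\tau)+o(1)$,

$$k^\infty=k^*(T)e^{-b\eta^*(T)}\mathbf 1+a(x^0+v_2)+o(1).$$

For fixed $\Lambda$, all $k_i^\infty$ lie in a known compact subinterval of $(0,\infty)$. Choose the entries of $v$ so far apart that case (ii) of Lemma 4 holds. That lemma gives $k^\infty$ to any accuracy, and hence $x^0$ to within $\epsilon$ when $\Lambda$ is large.

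In the original clock, the injection is bounded and satisfies $|\delta_i|\le1$ before time $\theta$. It therefore obeys $|\delta_i|\le e^{\kappa t}$ for some $\kappa$. ∎

## IV. COMPARISON WITH NON-ADAPTIVE GAINS

The next result isolates the cause of the leak. Its first part is a superposition argument of the kind used in [4], [5].

**Theorem 3.** *Under Assumptions 1 and 2, replace (2) by a prescribed smooth positive diagonal gain $K(t)$.*

*(a) Suppose the broadcast of an uncompromised converter $i$ is unobserved on some open time interval. Let $j\in\mathcal N_i\cup\{i\}$ be uncompromised. Then there is a segment of admissible additive secrets along which $x_j^0$ varies, while the observations under any given attack stay the same.*

*(b) If $K(t)=e^{t^2}I$, then $x(t)\to0$ under every EU-FDI attack.*

*Proof.* (a) Let $\varphi\ge0$ be a nonzero smooth function with compact support in the interval. Define

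$$W(t)=\int_t^\infty KM\mathbf e_i\,\varphi,\qquad m=\varphi\mathbf e_i-W.$$

For an insider, omit its own coordinate. If $\varphi$ is small, the secrets $(sW(0),I,sm)$, $0\le s\le1$, are admissible. Under the same attack, their states differ from those for $s=0$ by $sW$. Their broadcasts differ by $s\varphi\mathbf e_i$, which is unobserved, so an attacker using feedback also acts identically. Finally, $W_j(0)=M_{ji}\int k_j\varphi\ne0$.

(b) The proof of Lemma 1, applied to (6), gives

$$\tfrac d{dt}\|z\|\le-(e^{t^2}/C-C)\|z\|+Ce^{\kappa t}.$$

Thus $z\to0$, and hence $x\to0$. ∎

Part (a) applies to every uncompromised converter under the listening schedules of Theorems 1 and 2. It bounds the recovery error away from zero, independently of attack strength, even when lists of a fixed size are allowed. Under the adaptive law, the same error can be made arbitrarily small.

**Remark 4.** Theorems 1 and 2 concern identifiability in the model (1)–(2), and no experiments are claimed. The constructed attacks are large and conspicuous, and decoding can require very high precision. The theorems do not cover saturation, a fixed noise level, the full electrical network, or private adaptation parameters. Whether one insider can defeat unknown multiplicative masks is not settled here.

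## V. CONCLUSION

In the consensus model of [1], an active adversary can copy the masked initial states into the adaptive gains, where they remain after the masks have faded. Under Assumptions 1 and 2, one compromised converter recovers them through additive masks on any connected graph, up to a short list that is a singleton for almost all coupling gains. An attacker on all inputs with one tap recovers them through smooth affine masks. A prescribed gain schedule prevents both recoveries and can still reject exponential attacks. A privacy analysis of this protocol must therefore include the controller's memory as well as the transmitted signals.
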